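\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oE}{{\mathbb E}}
\newcommand{\oP}{{\mathbb P}}
\newcommand{\oQ}{{\mathbb Q}}
\newcommand{\bK}{{\mathbf K}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Sum-of-squares ambiguity sets in any dimension:\\ thresholds, geometry and algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Klerk, Kuhn and Postek proposed to restrict the adversary in distributionally robust optimization to sum-of-squares densities of degree at most $2r$. We determine what this restriction means at finite degree, with constants that do not depend on the dimension. For the Gaussian and exponential reference measures, and for the uniform measures on the ball, simplex and sphere, we prove a zero--one law: up to a small enlargement of an event, its worst-case probability jumps from $0$ to $1$ at a degree determined by its principal Dirichlet eigenvalue. We deduce that the ambiguity set lies within Wasserstein distance $O(r^{-1/6}\log^{2/3}r)$ of a set defined by one pointwise differential inequality. We then give a branching algorithm that samples a nearly worst-case distribution for any Lipschitz cost, such as the recourse function of a two-stage program. In the Gaussian case it evaluates the cost $e^{(2+o(1))r}$ times in every dimension, and both the exponent $1/6$ and the constant $2$ are optimal. A zero--one law is also established for the hypercube.
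\end{abstract}

\noindent{\bf Keywords:} distributionally robust optimization, sum-of-squares polynomials, Lasserre hierarchy, Dirichlet eigenvalue, branching process

\noindent{\bf AMS classification:} 90C15, 90C23, 60J60

\section{Introduction}
Distributionally robust optimization hedges a decision against all distributions in an ambiguity set. For the popular moment and Wasserstein ambiguity sets \cite{DY,EK} the worst distribution is typically discrete, and the resulting decisions can be very conservative. De Klerk, Kuhn and Postek \cite{KKP} therefore proposed the ambiguity set
\[
\cP_r=\Big\{h\cdot\mu \;:\; h\in\Sigma[z]_r,\ \int h\,d\mu=1\Big\},
\]
where $\mu$ is a reference measure supported on $\bK\subset\oR^m$, and $\Sigma[z]_r$ is the cone of sum-of-squares (SOS) polynomials of degree at most $2r$. The worst-case expectation of a cost $f$ and the worst-case probability of an event $A$ are then
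\begin{equation}\label{eq:wc}
f^{(r)}=\max_{\oP\in\cP_r}\oE_\oP f \qquad\text{and}\qquad p_r(A)=\max_{\oP\in\cP_r}\oP(A).
\end{equation}
Up to sign, $f^{(r)}$ is the bound of order $r$ in Lasserre's measure-based hierarchy \cite{Las11}.

In polynomial optimization one asks how fast $f^{(r)}$ approaches $\max_\bK f$. In distributionally robust optimization this limit is the very thing to be avoided, and the value at finite $r$ is the object of interest. Here \cite{KKP} leaves three problems open. First, the degree is offered as a measure of conservativeness, but it is unclear which distributions a given degree protects against. Second, computing $f^{(r)}$ is an eigenvalue problem of order $\binom{m+r}{r}$, which does not scale. Third, the method does not cover the recourse functions of two-stage programs.

We address all three problems through one quantity. For the standard Gaussian measure $\mu$ it is
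\[
\lambda(A)=\inf\Big\{\int|\nabla u|^2d\mu \;:\; \int u^2d\mu=1,\ u=0\text{ off }A\Big\},
\]
the principal Dirichlet eigenvalue of $L=-\Delta+z^\top\nabla$ on $A$. We list our contributions for this case. All constants are independent of $m$, and $A^s$ denotes the $s$-neighborhood of $A$.
\begin{itemize}
\item[\em (i)] \emph{Zero--one law:} For every event $A$ and all $r$ and $s$ (Theorem~\ref{thm:01}),
\[
p_r(A)\le\sech^2\!\big(s\sqrt{(\lambda(A^s)-r)_+}\big),\qquad
p_r(A^s)\ge1-\sech^2\!\big(s\sqrt{(r+1-\lambda(A))_+}\big).
\]
\item[\em (ii)] \emph{Shape of the ambiguity set:} $\cP_r$ is within Wasserstein distance $O(r^{-1/6}\log^{2/3}r)$ of the set of all densities with $L\sqrt h\le r\sqrt h$. To the same accuracy, $f^{(r)}$ is the level $a$ at which $\lambda(\{f\ge a\})$ crosses $r$, for every $1$-Lipschitz $f$ (Theorems~\ref{thm:shape} and~\ref{thm:value}). The exponent $1/6$ is optimal. For comparison, the diameter of $\cP_r$ is at least $(4-o(1))\sqrt r$.
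\item[\em (iii)] \emph{Computation:} To this accuracy, one can sample a worst-case distribution and estimate $f^{(r)}$ with $e^{(2+o(1))r}$ evaluations of $f$, and in high dimensions no algorithm can do with fewer (Theorems~\ref{thm:alg} and~\ref{thm:lower}). This yields a method for two-stage problems (Corollary~\ref{cor:sgd}).
\end{itemize}

Most work on Lasserre's hierarchy concerns the limit $r\to\infty$ in fixed dimension. For polynomial costs the error is $O(1/r^2)$ on the hypercube, ball, simplex and sphere \cite{KL20,SL22,LS26}, and $O(1/r)$ for the Gaussian measure if the optimum is attained \cite{GKK}. On the binary cube, error bounds are also available when $r$ is proportional to the dimension \cite{SL23}. These results bound the distance to the optimum. They do not identify the value for a given cost when that distance is large.

Maximizing $\oP(A)$ over $\cP_r$ is a concentration problem in the sense of Slepian and Pollak \cite{SP}. The closest results we know are of two kinds. A lower bound on a Dirichlet eigenvalue forces functions of low energy to keep a positive fraction of their mass outside the set \cite{BLS,SS}; see \cite{LS} for recent work on such inequalities. On the binary cube, Polyanskiy and Samorodnitsky \cite{PS} found the asymptotically sharp relation between the degree and the \emph{size} of a set on which a polynomial can concentrate. Theorem~\ref{thm:01} is two-sided and locates the threshold for each individual set.

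Several of our tools are classical. We use finite propagation speed \cite{CGT}, which was applied to eigenvalues and distances between sets in \cite{CGY,FT00}, and the exponential weights of Agmon \cite{Agmon} and Davies \cite{Davies}. Dirichlet ground states serve as substitutes for low-degree polynomials in coding theory \cite{FT05,NS}. The link between principal eigenvalues and the survival of branching processes is well known \cite{EnKy,Sznitman}. Our algorithm is related to `go with the winners' \cite{AV}, and its stopping rule is the ghost field of percolation theory \cite{AB}.

Section~\ref{sec:setting} introduces the reference measures. Sections~\ref{sec:prob}, \ref{sec:shape} and~\ref{sec:value} treat worst-case probabilities, the shape of the ambiguity set and worst-case expectations. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:cube} deals with the hypercube, and Section~\ref{sec:concl} concludes.

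\section{Reference measures and principal eigenvalues}\label{sec:setting}
Throughout, $\mu$ is a probability measure, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $|\cdot|$ is the Euclidean norm. We write $\Pi_r$ for the orthogonal projection onto the polynomials of degree at most $r$. Thus $\cP_r$ is the convex hull of the measures $q^2\mu$ with $q=\Pi_rq$ and $\|q\|=1$.

\subsection{The classical reference measures}
Until Section~\ref{sec:cube}, $\mu$ is one of the measures in Table~\ref{tab}. Each comes with a distance $d$ and a matrix field $G$. Lipschitz constants refer to $d$, and $A^s=\{z\in\bK:d(z,A)\le s\}$. We put
\[
\Gamma(u,v)=\nabla u^\top G\,\nabla v,\qquad \cE(u,v)=\int\Gamma(u,v)\,d\mu,
\]
and abbreviate $\Gamma(u)=\Gamma(u,u)$ and $\cE(u)=\cE(u,u)$.

\begin{table}[h!]
\centering\small
\caption{Classical reference measures. On the simplex, $z_0=1-\sum_{i=1}^mz_i$.}\label{tab}
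\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
$\bK$, $\mu$ & $G(z)$ & $d(z,y)$ & $\omega_k$\\ \hline
$\oR^m$, Gaussian & $I$ & $|z-y|$ & $k$\\
sphere ($m\ge3$), uniform & $\frac{1}{m-2}(I-zz^\top)$ & $\sqrt{m-2}\,\arccos z^\top y$ & $\frac{k(k+m-2)}{m-2}$\\
$\oR^m_+$, exponential & $2\,\mathrm{diag}(z)$ & $\sqrt2\,|\sqrt z-\sqrt y|$ & $2k$\\
ball, uniform & $\frac1m(I-zz^\top)$ & $\sqrt m\arccos\big(z^\top y+\sqrt{(1-|z|^2)(1-|y|^2)}\big)$ & $\frac{k(k+m)}{m}$\\
simplex, uniform & $\frac2m(\mathrm{diag}(z)-zz^\top)$ & $\sqrt{2m}\,\arccos\sum_{i=0}^m\sqrt{z_iy_i}$ & $\frac{2k(k+m)}{m}$\\ \hline
\end{tabular}
\end{table}

The first two rows are Gauss space and the sphere, rescaled to Ricci curvature $1$. The other rows are quotients of these by groups of rotations. Indeed, the exponential measure is the image of the Gaussian measure on $\oR^{2m}$ under $z_i=(\xi_i^2+\zeta_i^2)/2$, the ball is the projection of $S^{m+1}$ onto $m$ coordinates, and the simplex is the image of $S^{2m+1}$ under $z_i=\xi_i^2+\zeta_i^2$. In each case $d$ is the distance between orbits. We let $\cD$ be the space of functions whose lift belongs to the Sobolev space $H^1$. The following facts are standard for Gauss space and the sphere \cite[Chapters 2, 3 and 5]{BGL}, and they pass to the quotients by restriction to invariant functions.
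\begin{itemize}
\item[(F1)] The form $(\cE,\cD)$ is closed, and polynomials are dense in $L^2(\mu)$. The associated self-adjoint operator $L$ equals $\omega_k$ on the range of $\Pi_k-\Pi_{k-1}$. The operators $T_t=e^{-tL}$ are Markov.
\item[(F2)] $\Gamma$ obeys the product and chain rules, and $\Gamma(u)=0$ a.e.\ on each level set of $u$. A $1$-Lipschitz function $\phi$ lies in $\cD$ and has $\Gamma(\phi)\le1$.
\item[(F3)] One has $\sqrt{\Gamma(T_tg)}\le e^{-t}\,T_t\sqrt{\Gamma(g)}$, and $\|T_tg\|_{L^p}\le\|g\|$ for $p=1+e^{2t}$.
\item[(F4)] If $\|u\|=1$, then $\int u^2\log u^2d\mu\le2\cE(u)$. If $f$ is $1$-Lipschitz with mean zero, then $\int e^{tf}d\mu\le e^{t^2/2}$ for all $t\in\oR$.
\end{itemize}
For $u$ and $f$ as in (F4), averaging over a Gaussian $t$ gives $\int e^{f^2/4}d\mu\le\sqrt2$. The entropy inequality $\int gu^2d\mu\le\int u^2\log u^2d\mu+\log\int e^gd\mu$ with $g=f^2/4$ then yields
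\begin{equation}\label{eq:moment}
\int f^2u^2d\mu\le8\cE(u)+2.
\end{equation}

\subsection{Ground states and subsolutions}
The \emph{principal eigenvalue} of a Borel set $A\subset\bK$ is
\[
\lambda(A)=\inf\{\cE(u):u\in\cD,\ \|u\|=1,\ u=0\text{ a.e.\ off }A\}\in[0,\infty].
\]
By (F1), the embedding $\cD\subset L^2(\mu)$ is compact, and $\cE(|u|)\le\cE(u)$. So if $\lambda(A)$ is finite, the infimum is attained by some $\psi\ge0$, which we call a \emph{ground state} of $A$.

For $\sigma\ge0$, a function $0\le u\in\cD$ is a \emph{$\sigma$-subsolution} if $Lu\le\sigma u$ weakly, that is, if $\cE(u,\varphi)\le\sigma\langle u,\varphi\rangle$ for all $0\le\varphi\in\cD$. For $0\le u\in L^2(\mu)$ this is equivalent to
\begin{equation}\label{eq:sub}
u\le e^{\sigma t}\,T_tu\quad\forall t\ge0.
\end{equation}
For one direction, differentiate $e^{\sigma t}\langle u,T_t\varphi\rangle$. For the other, let $t\downarrow0$ in $t^{-1}\langle u-T_tu,\varphi\rangle\le\sigma\langle u,\varphi\rangle$, first with $\varphi=u$ to see that $u\in\cD$. We will compare $\cP_r$ with the ambiguity sets
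\[
\cQ_\sigma=\{u^2\mu \;:\; u\text{ is a $\sigma$-subsolution},\ \|u\|=1\}.
\]
For a smooth positive density $h=u^2$, the inequality $Lu\le\sigma u$ reads $\Gamma(h)\le h\,(4\sigma h-2Lh)$. This is one second-order cone constraint at each point of $\bK$.

\begin{lemma}\label{lem:Q}
The set $\cQ_\sigma$ is convex, and it is compact in total variation. A ground state $\psi$ of $A$ is a $\lambda(A)$-subsolution. In particular, if $\lambda(A)\le\sigma$, then $\oQ(A)=1$ for some $\oQ\in\cQ_\sigma$.
\end{lemma}
\begin{proof}
Minkowski's inequality gives $T_t\sqrt{u_1^2+u_2^2}\ge\sqrt{(T_tu_1)^2+(T_tu_2)^2}$, so convexity follows from \eqref{eq:sub}. The normalized subsolutions form a closed subset of $L^2(\mu)$ on which $\cE\le\sigma$, which gives compactness. Next, let $0\le\varphi\in\cD$, $\varepsilon>0$ and $g=\psi-\varepsilon\varphi$. Since $g_+$ vanishes off $A$ and $g_-\le\varepsilon\varphi$,
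\[
\cE(g)\ge\cE(g_+)\ge\lambda(A)\|g_+\|^2\ge\lambda(A)\big(\|g\|^2-\varepsilon^2\|\varphi\|^2\big).
\]
The terms of first order in $\varepsilon$ give $\cE(\psi,\varphi)\le\lambda(A)\langle\psi,\varphi\rangle$.
\end{proof}

\section{A zero--one law for worst-case probabilities}\label{sec:prob}
The following theorem is the basis for all later results. It requires no regularity of the event.

\begin{theorem}\label{thm:01}
Let $A\subset\bK$ be a nonempty Borel set, $s>0$, $r\in\mathbb N_0$ and $\sigma\ge0$. Then
\begin{itemize}
\item[(a)] $p_r(A)\le\sech^2\big(s\sqrt{(\lambda(A^s)-\omega_r)_+}\big)$;
\item[(b)] $p_r(A^s)\ge1-\sech^2\big(s\sqrt{(\omega_{r+1}-\lambda(A))_+}\big)$;
\item[(c)] $\oQ(A)\le\sech^2\big(s\sqrt{(\lambda(A^s)-\sigma)_+}\big)$ for all $\oQ\in\cQ_\sigma$.
\end{itemize}
\end{theorem}

The proof uses the shifted wave operator $W_t=\cos(t\sqrt{L-\Lambda})$, where $\Lambda\ge0$. On the $k$-th eigenspace it is multiplication by $\cosh(t\sqrt{\Lambda-\omega_k})$ if $\omega_k\le\Lambda$, and by a number in $[-1,1]$ otherwise. It therefore amplifies low degrees. We first recall that it enlarges supports by at most $t$.

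\begin{lemma}\label{lem:wave}
If $g\in L^2(\mu)$ vanishes off $A$ and $t\ge0$, then $W_tg$ vanishes off $A^t$.
\end{lemma}
\begin{proof}
Let $\phi$ be bounded and $1$-Lipschitz, let $\alpha>0$, and first let $g$ be any polynomial. Then $u_t=\int_0^tW_\tau g\,d\tau$ solves $\ddot u=(\Lambda-L)u$ with $u_0=0$ and $\dot u_0=g$. The energy $E(t)=\int e^{2\alpha\phi}(\dot u^2+\Gamma(u)+u^2)\,d\mu$ satisfies
\[
E'=\int e^{2\alpha\phi}\big(2(\Lambda+1)u\dot u-4\alpha\dot u\,\Gamma(\phi,u)\big)d\mu\le(\Lambda+1+2\alpha)E.
\]
Hence $\|e^{\alpha(\phi-t)}W_tg\|^2\le e^{(\Lambda+1)t}\|e^{\alpha\phi}g\|^2$. By density this holds for all $g\in L^2(\mu)$. Now take $\phi=\min\{d(\cdot,A),t+1\}$ and let $\alpha\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:01}]
In each part we may assume that the square root is positive, and we call it $\kappa$. Note that $\lambda(A^s)<\infty$, because $A^s$ contains a ball.

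(a) Take $\Lambda=\lambda(A^s)$, let $g$ vanish off $A$, and put $u=\int_0^sW_tg\,dt$. The identity $\cos^2+\sin^2=1$, applied on each eigenspace, shows that $u\in\cD$ and
\[
\|W_sg\|^2+\cE(u)-\Lambda\|u\|^2=\|g\|^2.
\]
By Lemma~\ref{lem:wave}, $u$ vanishes off $A^s$, so $\cE(u)\ge\Lambda\|u\|^2$. Therefore $\cosh(\kappa s)\|\Pi_rg\|\le\|W_sg\|\le\|g\|$. Given $q=\Pi_rq$ with $\|q\|=1$, we apply this to $g=\one_Aq$ and obtain $\|g\|^2=\langle\Pi_rg,q\rangle\le\sech(\kappa s)\|g\|$. Thus $\int_Aq^2d\mu\le\sech^2(\kappa s)$.

(b) Take $\Lambda=\omega_{r+1}$ and $u=W_s\psi$, where $\psi$ is a ground state of $A$. Then $u$ vanishes off $A^s$, and $\|u-\Pi_ru\|\le1$. The entire function $F(x)=\cosh(s\sqrt x)$ is convex on $[0,\infty)$. On $(-\infty,0]$ it lies above its tangent $1+s^2x/2$ at $0$, which there lies above its tangent at $\kappa^2$. So $F$ lies above its tangent at $\kappa^2$ on all of $\oR$. Since $\Lambda-\cE(\psi)=\kappa^2$, it follows that
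\[
\|u\|\ge\langle\psi,F(\Lambda-L)\psi\rangle\ge F(\kappa^2)=\cosh(\kappa s).
\]
The polynomial $q=\Pi_ru$ satisfies $\|q\|^2=\langle u,q\rangle\le\|u\|\,\|\one_{A^s}q\|$. Hence
\[
p_r(A^s)\ge\frac{\|\one_{A^s}q\|^2}{\|q\|^2}\ge\frac{\|q\|^2}{\|u\|^2}\ge1-\frac1{\|u\|^2}\ge1-\sech^2(\kappa s).
\]

(c) Write $\oQ=u^2\mu$ and put $\chi=\sinh\big(\kappa(s-d(\cdot,A))_+\big)$. Then $\chi u$ vanishes off $A^s$, so
\[
\lambda(A^s)\|\chi u\|^2\le\cE(\chi u)=\cE(u,\chi^2u)+\int\Gamma(\chi)\,d\oQ\le\sigma\|\chi u\|^2+\int\Gamma(\chi)\,d\oQ.
\]
Thus $\int(\kappa^2\chi^2-\Gamma(\chi))\,d\oQ\le0$. The integrand equals $\kappa^2\sinh^2(\kappa s)$ a.e.\ on $A$ and is at least $-\kappa^2$ elsewhere. This gives $\sinh^2(\kappa s)\,\oQ(A)\le1-\oQ(A)$, as required.
\end{proof}

\paragraph{Risk aggregation} The threshold is visible even at small degrees. One experiment in \cite{KKP} uses the exponential measure on $\oR^2_+$ and the event $A=\{z_1+z_2\ge10\}$. Let $b_k$ be the largest zero of the Laguerre polynomial of degree $k$ and parameter $1$. This polynomial, evaluated at $z_1+z_2$, is an eigenfunction of $L$ with constant sign on $\{z_1+z_2>b_k\}$, so this set has principal eigenvalue $\omega_k$. As $b_3\approx7.76$ and $b_4\approx10.95$, we have $\omega_3\le\lambda(A)\le\omega_4$, which suggests a transition at $r=3$. The values of $p_r(A)$ reported in \cite{KKP} for $r=1,\ldots,5$ are $0.0214$, $0.2058$, $0.6481$, $0.9393$ and $0.9953$.

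\section{The shape of the ambiguity set}\label{sec:shape}
By Theorem~\ref{thm:01} and Lemma~\ref{lem:Q}, the sets $\cP_r$ and $\cQ_{\omega_r}$ obey the same zero--one law. We now show that this forces their members to be close. We write $\mathcal A\subset_{s,\varepsilon}\mathcal B$ if every distribution in $\mathcal A$ can be coupled with one in $\mathcal B$ so that the distance between the two samples exceeds $s$ with probability at most $\varepsilon$.

\begin{lemma}\label{lem:couple}
Let $\mathcal A$ and $\mathcal B$ be nonempty sets of distributions on $\bK$, where $\mathcal B$ is convex and compact in total variation. Suppose that for every closed set $B$, either $\oP(B)\le\varepsilon$ for all $\oP\in\mathcal A$, or $\oQ(B^s)\ge1-\varepsilon$ for some $\oQ\in\mathcal B$. Then $\mathcal A\subset_{s,\varepsilon}\mathcal B$.
\end{lemma}
\begin{proof}
We may assume $\varepsilon<1$. Fix $\oP\in\mathcal A$. By Strassen's theorem \cite{Strassen}, it suffices to find $\oQ\in\mathcal B$ with $\oP(A)\le\oQ(A^s)+\varepsilon$ for all closed sets $A$. By compactness, it is enough to do so for finitely many closed sets $A_j$. By the minimax theorem, it is then enough to find, for any convex weights $c_j$, some $\oQ\in\mathcal B$ with
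\[
\oE_\oP\,g\le\oE_\oQ\,\bar g+\varepsilon,\qquad\text{where }g=\textstyle\sum_jc_j\one_{A_j}\text{ and }\bar g=\sum_jc_j\one_{A_j^s}.
\]
Let $a$ be the largest value of $g$ with $\oP(g\ge a)>\varepsilon$. Then $\oP(g>a)\le\varepsilon$, so $\oE_\oP\,g\le a(1-\varepsilon)+\varepsilon$. The set $B=\{g\ge a\}$ is closed, and $\bar g\ge a$ on $B^s$. By hypothesis some $\oQ\in\mathcal B$ has $\oQ(B^s)\ge1-\varepsilon$, and hence $\oE_\oQ\,\bar g\ge a(1-\varepsilon)$.
\end{proof}

\begin{theorem}\label{thm:shape}
Let $s>0$ and $r\in\mathbb N_0$.
\begin{itemize}
\item[(a)] If $\sigma\ge\omega_r$, then $\cP_r\subset_{s,\varepsilon}\cQ_\sigma$ with $\varepsilon=\sech^2(s\sqrt{\sigma-\omega_r})$.
\item[(b)] If $0\le\sigma\le\omega_{r+1}$, then $\cQ_\sigma\subset_{2s,\varepsilon}\cP_r$ with $\varepsilon=\sech^2\big(s\sqrt{(\omega_{r+1}-\sigma)/2}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
We verify the alternative in Lemma~\ref{lem:couple}. For (a), use Theorem~\ref{thm:01}(a) if $\lambda(B^s)>\sigma$, and Lemma~\ref{lem:Q} otherwise. For (b), use Theorem~\ref{thm:01}(c) if $\lambda(B^s)\ge(\sigma+\omega_{r+1})/2$, and otherwise apply Theorem~\ref{thm:01}(b) to $B^s$.
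\end{proof}

In the Gaussian case, $\cP_r$ is thus sandwiched between $\cQ_{r-\gamma}$ and $\cQ_{r+\gamma}$, once all but a fraction $\varepsilon$ of the mass is moved by $O(\gamma^{-1/2}\log(2/\varepsilon))$. Two independent samples from $\mu$, by contrast, are about $\sqrt{2m}$ apart.

\section{Worst-case expectations of Lipschitz costs}\label{sec:value}
In this section and the next we use the parameters
\[
\theta=\omega_r,\qquad\delta=\theta^{-1/6}\log^{2/3}\theta,\qquad w=\theta^{1/3}\log^{2/3}\theta.
\]
They satisfy $\delta\sqrt\theta=w$ and $\delta\sqrt w=\log\theta$. Note that $\theta\ge r$, and that $\theta\le4r$ if $r\le m$. We assume that $r$ exceeds a sufficiently large absolute constant $r_0$. The constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\theta\to\infty$, uniformly in all other data. For a cost $f$ we define the critical level
\[
V_\sigma(f)=\sup\{a\in\oR:\lambda(\{f\ge a\})\le\sigma\}.
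\]

\begin{theorem}\label{thm:value}
Let $r\ge r_0$. For every $1$-Lipschitz function $f$, any two of the numbers
\[
f^{(r)},\qquad\max_{\oQ\in\cQ_\theta}\oE_\oQ f,\qquad V_\theta(f)
\]
differ by at most $18\delta$. The Hausdorff distance between $\cP_r$ and $\cQ_\theta$ in the $1$-Wasserstein metric is at most $18\delta$.
\end{theorem}

To close the gap between $\theta-w$ and $\theta+w$, we need to know that enlarging a set lowers its eigenvalue at a definite rate. This is where curvature enters.

\begin{lemma}\label{lem:enlarge}
If $r\ge r_0$ and $\lambda(A)\le\theta+w$, then $\lambda(A^{12\delta})\le\theta-w$.
\end{lemma}
\begin{proof}
Let $\psi$ be a ground state of $A$, and put $t=2w/\theta$ and $u=\sqrt{T_t\psi^2}$, so that $\|u\|=1$. By (F3) and the Cauchy--Schwarz inequality, $\Gamma(T_t\psi^2)\le4e^{-2t}u^2\,T_t\Gamma(\psi)$. Hence
\[
\cE(u)\le e^{-2t}\lambda(A)\le\theta-3w+o(w).
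\]
(Here, and in the formula for $H'$ below, one first replaces $\psi$ by $\min\{\psi,k\}$ and then lets $k\to\infty$.)

We next show that $u$ is concentrated near $A$. Let $g=\exp(\sqrt\theta\min\{d(\cdot,A),11\delta\})$ and $g_\tau=T_\tau g$. By (F3), $\Gamma(g_\tau)\le\theta g_\tau^2$. Put
\[
H(\tau)=\int g_\tau\psi^2d\mu,\qquad X(\tau)=\int g_\tau\Gamma(\psi)\,d\mu,\qquad Y(\tau)=\int\psi\,\Gamma(g_\tau,\psi)\,d\mu.
\]
Then $H'=-2Y$ and $|Y|\le\sqrt{\theta XH}$. Since $\psi$ is a $2\theta$-subsolution, testing against $g_\tau\psi$ gives $X+Y\le2\theta H$. It follows that $X\le4\theta H$, and so $H'\le4\theta H$. As $H(0)=1$, we obtain $\int gu^2d\mu=H(t)\le e^{8w}$. Off $A^{11\delta}$ we have $g=e^{11w}$, so $u^2\mu$ has mass at most $e^{-w}$ there.

Finally, let $\chi=(1-d(\cdot,A^{11\delta})/\delta)_+$. Then $\chi u$ vanishes off $A^{12\delta}$, and
\[
\|\chi u\|^2\ge1-e^{-w},\qquad\cE(\chi u)^{1/2}\le\cE(u)^{1/2}+e^{-w/2}/\delta.
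\]
Therefore $\lambda(A^{12\delta})\le\theta-3w+o(w)\le\theta-w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We may assume $\int f\,d\mu=0$. Write $V_\pm=V_{\theta\pm w}(f)$. The trial function $(f+1)_+$ has norm at least $1$ and energy at most $1$, so $V_-\ge-1$. Applying \eqref{eq:moment} to ground states gives $V_+=O(\sqrt\theta)$. Since $\{f\ge a\}^s\subset\{f\ge a-s\}$, Lemma~\ref{lem:enlarge} yields
\begin{equation}\label{eq:V}
V_-\le V_\theta(f)\le V_+\le V_-+12\delta.
\end{equation}
Let $a>V_+$ and apply Theorem~\ref{thm:01}(a) and (c) to $A=\{f\ge a+2\delta\}$ with $s=2\delta$. Letting $a\downarrow V_+$ and using $\sech^2(2\log\theta)\le4\theta^{-4}$, we obtain the first of the bounds
\begin{equation}\label{eq:tail}
\oP(f>V_++2\delta)\le4\theta^{-4},\qquad\oE_\oP(f-V_+-2\delta)_+=O(\theta^{-3/2})\qquad\forall\,\oP\in\cP_r\cup\cQ_\theta.
\end{equation}
The second follows from the first by the Cauchy--Schwarz inequality, because $\oE_\oP f^2=O(\theta)$ by \eqref{eq:moment}.

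Now let $a=V_--\delta/2$, so that $\lambda(\{f\ge a\})\le\theta-w$. By Lemma~\ref{lem:Q}, some $\oQ\in\cQ_\theta$ has $\oE_\oQ f\ge a$. By Theorem~\ref{thm:01}(b), some $\oP\in\cP_r$ has $\oP(f<a-2\delta)\le4\theta^{-4}$, and hence $\oE_\oP f\ge a-2\delta-O(\theta^{-3/2})$. All three numbers therefore lie in $[V_--3\delta,V_-+15\delta]$.

The Wasserstein distance between $\oP$ and $\oQ$ is the supremum of $\oE_\oP f-\oE_\oQ f$ over the bounded $1$-Lipschitz functions. Both $\cP_r$ and $\cQ_\theta$ are convex and compact in total variation. By the minimax theorem, minimization over either set commutes with this supremum, which proves the last claim.
\end{proof}

\paragraph{Moment information} Theorem~\ref{thm:value} controls all Lipschitz functions at once. In a generalized problem of moments with $1$-Lipschitz data, one may therefore replace $\cP_r$ by $\cQ_\theta$, or conversely, at the price of a tolerance $18\delta$ in the objective and in each constraint. The number of constraints plays no role.

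\paragraph{Risk attitude} The proof shows that $f\le f^{(r)}+18\delta$ with probability at least $1-4\theta^{-4}$ under every $\oP\in\cP_r$, and that $f\ge f^{(r)}-18\delta$ with this probability under some $\oP\in\cP_r$. The worst-case value-at-risk at every level in $(4\theta^{-4},1-4\theta^{-4})$ thus agrees with the worst-case mean to within $18\delta$.

\medskip
The exponent $1/6$ cannot be improved. To see this, let $\xi_k$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_k$. By \cite[\S6.32]{Szego} there is a constant $c_0>0$ with
\begin{equation}\label{eq:zero}
\xi_k=2\sqrt k-(c_0+o(1))\,k^{-1/6}.
\end{equation}
For the Gaussian measure and $f(z)=z_1$ one has $f^{(r)}=\xi_{r+1}$. Indeed, marginals of SOS densities are SOS, and the univariate case follows from Gauss quadrature, as in \cite{KL20}.

\begin{proposition}
For the Gaussian measure, every $m\ge1$ and $r\ge r_0$, the Hausdorff distance between $\cP_r$ and $\cQ_r$ is at least $c\,r^{-1/6}$, where $c>0$ is absolute.
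\end{proposition}
\begin{proof}
Let $u$ be the normalization of $\mathrm{He}_r(z_1)\one_{z_1\ge\xi_r}$. Integration by parts shows that $u$ is an $r$-subsolution. Under $u^2\mu$, the coordinate $z_1$ has a Lebesgue density $y^2$ on $[\xi_r,\infty)$, where $y(\xi_r)=0$ and $-y''(t)=(r+\frac12-\frac{t^2}4)y(t)$. By \eqref{eq:zero},
\[
\int(y')^2dt\le r+\tfrac12-\tfrac14\xi_r^2=O(r^{1/3}),\qquad\text{so}\qquad\sup y^2\le2\Big(\int(y')^2dt\Big)^{1/2}=O(r^{1/6}).
\]
The mean of $z_1$ is therefore at least $\xi_r+c'r^{-1/6}$ with $c'>0$ absolute. Under any member of $\cP_r$ it is at most $\xi_{r+1}=\xi_r+o(r^{-1/6})$.
\end{proof}

\section{A dimension-free algorithm}\label{sec:alg}
Theorem~\ref{thm:value} reduces the computation of $f^{(r)}$ to deciding whether $\lambda(A)\le\theta$ for superlevel sets $A$ of $f$. We do this by simulation, using the symmetric Markov kernel
\[
R=\theta(\theta+L)^{-1}=\int_0^\infty\theta e^{-\theta t}\,T_t\,dt.
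\]
The idea is that $2R$ has eigenvalues at least $1$ precisely on the polynomials of degree at most $r$. A population that doubles, moves according to $R$ and is killed outside $A$ should thus survive when such polynomials can concentrate on $A$.

We assume that one can sample from $\mu$ and $R$, and we count evaluations of $f$. In the Gaussian case a step of $R$ moves $z$ to $e^{-t}z+\sqrt{1-e^{-2t}}\,\zeta$, with $t$ exponential of mean $1/\theta$ and $\zeta\sim\mu$. The remaining work is then $O(m)$ operations per evaluation. Put
\[
M=\lceil\theta e^{2\theta+4w}\rceil,\qquad\eta=M^{-1/2}.
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1:} Sampling a nearly worst-case scenario for a cost $f$.

\smallskip
\textsc{Test}$(z,A)$. Start with a queue that contains $z$. While the queue is nonempty, remove its first point $y$. If $y\in A$, return \emph{true} with probability $\eta$, and otherwise append two independent samples from $R(y,\cdot)$. If $y\notin A$, append nothing. Return \emph{false} once the queue is empty.

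\smallskip
\textsc{Sample}$(A)$. Repeat at most $M$ times: draw $z\sim\mu$, run \textsc{Test}$(z,A)$ twice independently, and return $z$ if both runs return \emph{true}. If no trial succeeds, return nothing.

\smallskip
\textsc{Main}. Draw $z^0\sim\mu$. Run \textsc{Sample}$(\{f\ge f(z^0)+j\delta\})$ for $j=1,\ldots,\lceil\theta\rceil$. Among $z^0$ and the returned points, output one with the largest cost, and call it $Z$.
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:sample}
Let $r\ge r_0$. For every Borel set $A$, the routine \textsc{Sample}$(A)$ has the following properties.
\begin{itemize}
\item[(a)] It makes at most $6M$ membership queries on average.
\item[(b)] There is $\oQ\in\cQ_\theta$ such that, for every Borel set $B$, it returns a point of $B$ with probability at most $16\,\oQ(B)$.
\item[(c)] If $\lambda(A)\le\theta-2$, it returns a point of $A$ with probability at least $1-e^{-\theta}$.
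\end{itemize}
\end{lemma}
\begin{proof}
\textsc{Test} stops almost surely. Let $v(z)$ be the probability that it returns \emph{true}. It returns \emph{false} exactly when the family tree of $z$ is finite and none of its coin tosses succeeds. Hence $v=0$ off $A$, and
\begin{equation}\label{eq:v}
v=\eta+(1-\eta)\,Rv\,(2-Rv)\quad\text{on }A.
\end{equation}
Let $N$ be the expected number of trials. The returned point has the sub-probability law $Nv^2\mu$. In particular $N\|v\|^2\le1$, and clearly $N\le M=\eta^{-2}$.

(a) Each examined point of $A$ ends the test with probability $\eta$, so \textsc{Test}$(z,A)$ examines $v(z)/\eta$ such points on average. It therefore makes at most $1+2v(z)/\eta$ queries on average. By Wald's identity the total is at most $N(2+4\|v\|/\eta)\le6M$.

(b) By \eqref{eq:v} we have $v+\eta\le u$, where $u=2R(v+\eta)$. Hence $(\theta+L)u=2\theta(v+\eta)\le2\theta u$, so $u$ is a $\theta$-subsolution. Moreover, $Nv^2\le Nu^2$ and $N\|u\|^2\le4N(\|v\|+\eta)^2\le16$. We may take $\oQ=u^2\mu/\|u\|^2$.

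(c) Let $\psi$ be a ground state of $A$. On $A$ we have $v>0$ and $v\ge Rv\,(2-Rv)\ge Rv$, so
\[
\frac{Rv}{v}\le\frac1{2-v}\le\frac{1+v}2.
\]
For $z,y\in A$ we also have $2\psi(z)\psi(y)\le\psi(z)^2v(y)/v(z)+\psi(y)^2v(z)/v(y)$. Using Jensen's inequality, and then this bound together with the symmetry of $R$, we find
\[
\frac{2\theta}{\theta+\lambda(A)}\le2\langle\psi,R\psi\rangle\le2\int_A\psi^2\,\frac{Rv}{v}\,d\mu\le1+\int v\psi^2d\mu.
\]
Thus $\int v\psi^2d\mu\ge1/\theta$, and $\int v^2\psi^2d\mu\ge\theta^{-2}$.

For $t>0$ and $p=1+e^{2t}$, \eqref{eq:sub} and (F3) give $\|\psi\|_{L^p}\le e^{\theta t}$. Since $v\le1$ and $1-2/p=\tanh t$, H\"older's inequality yields $\theta^{-2}\le e^{2\theta t}\|v\|^{2\tanh t}$. We choose $t=(\theta^{-1}\log\theta)^{1/3}$, so that $\theta t^2=t^{-1}\log\theta=w$. As $\coth t\le1/t+t/3$,
\[
-\log\|v\|^2\le(2\theta t+2\log\theta)\Big(\frac1t+\frac t3\Big)\le2\theta+4w.
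\]
All $M$ trials therefore fail with probability at most $\exp(-M\|v\|^2)\le e^{-\theta}$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $r\ge r_0$ and let $f$ be $1$-Lipschitz. Algorithm~1 evaluates $f$ at most $e^{2\theta+O(w)}$ times on average. Its output satisfies
\[
\oE\,|f(Z)-f^{(r)}|=O(\delta)\qquad\text{and}\qquad\oE\,g(Z)\le g^{(r)}+O(\delta)\quad\text{for every $1$-Lipschitz }g.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sample}(a), the expected number of evaluations is at most $1+6\lceil\theta\rceil M$. Let $b=V_{\theta+w}(g)+2\delta$, which is $g^{(r)}+O(\delta)$ by \eqref{eq:V} and Theorem~\ref{thm:value}. We bound $(g(Z)-b)_+$ by the sum of the same expression over all candidate points. As $\mu\in\cQ_\theta$, Lemma~\ref{lem:sample}(b), applied conditionally on $z^0$, and \eqref{eq:tail} give
\begin{equation}\label{eq:up}
\oE(g(Z)-b)_+\le(1+16\lceil\theta\rceil)\max_{\oQ\in\cQ_\theta}\oE_\oQ(g-b)_+=O(\theta^{-1/2}).
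\end{equation}
This proves the second claim.

For the first, assume $\int f\,d\mu=0$ and recall that $V_-=V_{\theta-w}(f)=O(\sqrt\theta)$. By (F4), $f(z^0)\ge-\sqrt\theta$ with probability at least $1-e^{-\theta/2}$. In that case, since $\theta\delta\ge\theta^{5/6}$, either $f(z^0)\ge V_--\delta$, or one of the tested levels lies in $[V_--\delta,V_-)$. Lemma~\ref{lem:sample}(c) applies to such a level. Hence $f(Z)\ge V_--\delta$ with probability at least $1-2e^{-\theta/2}$. Since always $f(Z)\ge f(z^0)$, the Cauchy--Schwarz inequality gives $\oE(V_--\delta-f(Z))_+=o(\delta)$. We conclude by \eqref{eq:up} with $g=f$, because $V_-=f^{(r)}+O(\delta)$.
\end{proof}

By minimax, the second bound says that the law of $Z$ is within Wasserstein distance $O(\delta)$ of $\cP_r$. This allows us to optimize over decisions.

\begin{corollary}\label{cor:sgd}
Let $r\ge r_0$, and let $X\subset\oR^n$ be convex and compact with diameter $D$. Let $f(x,z)$ be $1$-Lipschitz in $z$ and convex in $x$, with computable subgradients of norm at most $S$. Put $F(x)=\max_{\oP\in\cP_r}\oE_\oP f(x,z)$. With $N$ calls of Algorithm~1 and $N$ projected subgradient steps, one obtains $\bar x\in X$ with
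\[
\oE\,F(\bar x)\le\min_XF+O(\delta)+DS/\sqrt N.
\]
\end{corollary}
\begin{proof}
Given $x_k$, let $Z_k$ be the output of Algorithm~1 for $f(x_k,\cdot)$. Obtain $x_{k+1}$ by a projected subgradient step for $f(\cdot,Z_k)$ with step size $D/(S\sqrt N)$. If $x^*$ minimizes $F$, the usual regret bound \cite{Zinkevich} gives
\[
\frac1N\sum_{k=1}^N\big(f(x_k,Z_k)-f(x^*,Z_k)\big)\le\frac{DS}{\sqrt N}.
\]
By Theorem~\ref{thm:alg}, the $k$-th summand has conditional mean at least $F(x_k)-F(x^*)-O(\delta)$ given $x_k$. As $F$ is convex, the average $\bar x$ of the iterates has the stated property.
\end{proof}

Except for the exponential measure, Euclidean Lipschitz functions are Lipschitz for $d$. After scaling, the corollary thus covers linear two-stage programs with a finite recourse function and affinely uncertain right-hand sides. It also covers all polynomial costs on the ball, simplex and sphere. We now show that the number of evaluations is optimal.

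\begin{theorem}\label{thm:lower}
Let $\mu$ be Gaussian. For every $C_0>0$ there is $C_1$ such that the following holds for $r\ge C_1$ and $m\ge r^2$. Suppose that a randomized algorithm accesses $f$ only through evaluations and outputs $\hat f$ with $\oE|\hat f-f^{(r)}|\le C_0\delta$ for every $1$-Lipschitz $f$. Then on the input $f=0$ it makes at least $e^{2r-C_1w}$ evaluations on average.
\end{theorem}
\begin{proof}
Let $b=\xi_{r+1}-(20C_0+1)\delta$, which lies in $(0,\sqrt m]$ for large $r$. For a unit vector $a$, the function $f_a(z)=\frac12(a^\top z-b|z|/\sqrt m)_+$ is $1$-Lipschitz. Consider the distribution in $\cP_r$ whose density depends only on $a^\top z$ and under which $\oE\,a^\top z=\xi_{r+1}$. By \eqref{eq:moment} it has $\oE|z|^2\le m+9r$. Hence
\[
f_a^{(r)}\ge\tfrac12\big(\xi_{r+1}-b(1+5/r)\big)\ge10C_0\delta.
\]
By Markov's inequality, the event $\hat f\ge5C_0\delta$ has probability at most $1/5$ on the input $0$ and at least $4/5$ on the input $f_a$. With probability at least $3/5$, the run on the input $0$ must therefore query a point where $f_a\ne0$.

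Now draw $a$ uniformly from the unit sphere. For a fixed $z$, the probability that $f_a(z)\ne0$ is at most $e^{-b^2/2}$, because $\oE\,e^{t\sqrt m\,a_1}\le e^{t^2/2}$ for all $t$. The expected number of queries is thus at least $\frac35e^{b^2/2}$, and the claim follows from \eqref{eq:zero}.
\end{proof}

\section{The hypercube}\label{sec:cube}
Let $\mu$ now be uniform on $\bK=[-1,1]^m$, and let $d(z,y)=\|z-y\|_1$. In this case we work with a jump process. We \emph{define} $L$ to equal $k$ on the range of $\Pi_k-\Pi_{k-1}$, and we let $(\cE,\cD)$ be its quadratic form. Then $T_t=e^{-tL}$ is the product of univariate operators $T_t^{(i)}$, which multiply the $k$-th Legendre polynomial in $z_i$ by $e^{-tk}$. These are Markov by Bochner subordination, since $k=\sqrt{k(k+1)+1/4}-1/2$ is a Bernstein function of the Legendre eigenvalue $k(k+1)$. The definitions of $\lambda$ and $\cQ_\sigma$ and the proofs of Lemmas~\ref{lem:Q} and~\ref{lem:couple} carry over unchanged.

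\begin{theorem}\label{thm:cube}
There are absolute constants $C,c>0$ such that the following holds for every nonempty Borel set $A$, all $s>0$ and $0<\gamma\le r/2$, with $\varepsilon=C\exp\big(-cs\sqrt{\gamma/(m+r)}\big)$.
\begin{itemize}
\item[(a)] If $\lambda(A^s)\ge r+\gamma$, then $p_r(A)\le\varepsilon$.
\item[(b)] If $\lambda(A)\le r-\gamma$, then $p_r(A^s)\ge1-\varepsilon$.
\item[(c)] If $\lambda(A^s)\ge\sigma+\gamma$, then $\oQ(A)\le\varepsilon$ for all $\oQ\in\cQ_\sigma$.
\end{itemize}
Consequently, $\cQ_{r-2\gamma}\subset_{2s,\varepsilon}\cP_r\subset_{s,\varepsilon}\cQ_{r+\gamma}$.
\end{theorem}

If $r$ and $\gamma$ are proportional to $m$, a bounded $s$ suffices, whereas $\bK$ has diameter $2m$.

\begin{proof}
We begin with a substitute for the product rule. Let $z\sim\mu$, let $z^i$ be obtained from $z$ by one step of $T_t^{(i)}$, and write $\Delta_iu=u(z)-u(z^i)$. In the product Legendre basis one sees that $\frac1{2t}\sum_i\oE(\Delta_iu)^2$ increases to $\cE(u)$ as $t\downarrow0$. The action of $T_t^{(i)}$ on quadratics gives
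\[
\oE\big[d(z,z^i)^2\,\big|\,z\big]=z_i^2(1-e^{-t})^2+\tfrac13(1-e^{-2t})\le t^2+\tfrac23t.
\]
In particular, $\cD$ is stable under multiplication by Lipschitz functions. For Lipschitz $a$ and $b$ we have the identity
\[
\Delta_i(au)\,\Delta_i(bu)-\Delta_iu\,\Delta_i(abu)=u(z)u(z^i)\,\Delta_ia\,\Delta_ib.
\]
Suppose that $|\Delta_ia\,\Delta_ib|\le3\rho(z)\,d(z,z^i)^2$ for some bounded function $\rho$. As the pair $(z,z^i)$ is exchangeable, we may bound $|u(z)u(z^i)|$ by $u(z)^2$ under the expectation. Letting $t\downarrow0$ gives
\begin{equation}\label{eq:ims}
|\cE(au,bu)-\cE(u,abu)|\le m\int\rho\,u^2d\mu.
\end{equation}

(a) and (c). Put $\alpha=\frac14\sqrt{\gamma/(m+r)}$ and $\chi=\exp(\alpha(s-d(\cdot,A))_+)-1$. In case (c), let $\oQ=u^2\mu$. In case (a), put $\sigma=r$ and let $u$ maximize $\|\chi u\|$ among the normalized polynomials of degree at most $r$. Write $H=\|\chi u\|^2$. In both cases $\cE(u,\chi^2u)\le\sigma H$. In case (a) this holds because $\Pi_r(\chi^2u)=Hu$, so that $\langle Lu,\chi^2u\rangle=H\cE(u)$.

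Since $d(z,z^i)\le2$ and $e^{4\alpha}\le3$, inequality \eqref{eq:ims} applies to $a=b=\chi$ with $\rho=\alpha^2(1+\chi)^2$. Thus
\[
(\sigma+\gamma)H\le\cE(\chi u)\le\sigma H+2m\alpha^2(1+H)\le\sigma H+\tfrac\gamma8(1+H).
\]
Hence $H\le1$, and the probability of $A$ is at most $\min\{1,(e^{\alpha s}-1)^{-2}\}\le\varepsilon$.

(b) Now put $\alpha=\frac14\sqrt{r/(m+r)}$ and $a=\exp(\alpha\min\{d(\cdot,A),s\})$. Inequality \eqref{eq:ims} with $b=1/a$ and $\rho=\alpha^2$ gives $\cE(au,u/a)\ge-m\alpha^2\|u\|^2$. Differentiating $\|aT_tg\|^2$ in $t$, we obtain
\begin{equation}\label{eq:davies}
\|aT_tg\|\le e^{tm\alpha^2}\|ag\|\qquad\forall g\in L^2(\mu).
\end{equation}
Let $\psi$ be a ground state of $A$, let $U=e\,T_{1/r}$, and let $C_k$ be the Chebyshev polynomial of degree $k=\lfloor\alpha s/2\rfloor$. Put $u=C_k(U)\psi$. We make three observations.

First, the eigenvalues of $U$ in degrees above $r$ lie in $[0,1]$, so $\|u-\Pi_ru\|\le1$.

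Second, the coefficients of $C_k$ have absolute sum at most $(1+\sqrt2)^k$. By \eqref{eq:davies}, $\|au\|\le((1+\sqrt2)e^{17/16})^k\le e^{2k}\le e^{\alpha s}$. The part of $u$ off $A^s$ thus has norm at most $1$.

Third, $\langle\psi,U\psi\rangle\ge e^{1-\lambda(A)/r}\ge1+\gamma/r$ by Jensen's inequality. The polynomial $C_k$ is convex on $[1,\infty)$, and $|C_k'|\le C_k'(1)$ on $[0,1]$. On $[0,\infty)$ it therefore lies above its tangent at any point of $[1,\infty)$. Hence
\[
\|u\|\ge\langle\psi,u\rangle\ge C_k(1+\gamma/r)\ge\tfrac12e^{k\sqrt{\gamma/r}}\ge\tfrac1{2e}\exp\big(\tfrac s8\sqrt{\gamma/(m+r)}\big).
\]
The polynomial $q=\Pi_ru$ has $\|q\|^2\ge\|u\|^2-1$, while its part off $A^s$ has norm at most $2$. This proves (b). The inclusions follow from Lemma~\ref{lem:couple} as in Theorem~\ref{thm:shape}.
\end{proof}

\section{Conclusions}\label{sec:concl}
For the reference measures of Table~\ref{tab}, our results describe SOS ambiguity sets as follows.
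\begin{enumerate}
\item The degree is a budget for the principal eigenvalue. Up to small enlargements, nature can make an event almost certain if its eigenvalue is below $\omega_r$, and must leave it unlikely if its eigenvalue is above $\omega_r$.
\item Up to a small transport of mass, the admissible densities are those with $L\sqrt h\le\omega_r\sqrt h$.
\item Worst-case expectations of Lipschitz costs can be approximated, and minimized over convex decisions, with a number of cost evaluations that does not depend on the number of uncertain parameters.
\end{enumerate}
The analysis has the following limitations.
\begin{enumerate}
\item A factor $\log^{2/3}r$ separates our upper and lower bounds on the Wasserstein distance. The constants in Sections~\ref{sec:value} and~\ref{sec:alg} are not optimized, so these results are informative only for large $r$. We have not tested Algorithm~1 numerically.
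\item For the hypercube we have proved the zero--one law and the description of the ambiguity set, but no counterpart of Theorems~\ref{thm:value} and~\ref{thm:alg}. The lognormal reference measure and the exact marginal constraints of \cite{KKP} are not covered.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{Agmon} Agmon, S. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press (1982).

\bibitem{AB} Aizenman, M., Barsky, D.J. Sharpness of the phase transition in percolation models. \emph{Communications in Mathematical Physics} 108, 489--526 (1987).

\bibitem{AV} Aldous, D., Vazirani, U. `Go with the winners' algorithms. \emph{Proceedings of the 35th FOCS}, 492--501 (1994).

\bibitem{BGL} Bakry, D., Gentil, I., Ledoux, M. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer (2014).

\bibitem{BLS} Boutet de Monvel, A., Lenz, D., Stollmann, P. An uncertainty principle, Wegner estimates and localization near fluctuation boundaries. \emph{Mathematische Zeitschrift} 269, 663--670 (2011).

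\bibitem{CGT} Cheeger, J., Gromov, M., Taylor, M. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{Journal of Differential Geometry} 17, 15--53 (1982).

\bibitem{CGY} Chung, F.R.K., Grigor'yan, A., Yau, S.-T. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. \emph{Advances in Mathematics} 117, 165--178 (1996).

\bibitem{Davies} Davies, E.B. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press (1989).

\bibitem{KKP} de Klerk, E., Kuhn, D., Postek, K. Distributionally robust optimization with polynomial densities: theory, models and algorithms. arXiv:1805.03588 (2018); \emph{Mathematical Programming} 181, 265--296 (2020).

\bibitem{KL20} de Klerk, E., Laurent, M. Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. \emph{Mathematics of Operations Research} 45, 86--98 (2020).

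\bibitem{DY} Delage, E., Ye, Y. Distributionally robust optimization under moment uncertainty with application to data-driven problems. \emph{Operations Research} 58, 595--612 (2010).

\bibitem{EnKy} Engl\"ander, J., Kyprianou, A.E. Local extinction versus local exponential growth for spatial branching processes. \emph{Annals of Probability} 32, 78--99 (2004).

\bibitem{FT00} Friedman, J., Tillich, J.-P. Laplacian eigenvalues and distances between subsets of a manifold. \emph{Journal of Differential Geometry} 56, 285--299 (2000).

\bibitem{FT05} Friedman, J., Tillich, J.-P. Generalized Alon--Boppana theorems and error-correcting codes. \emph{SIAM Journal on Discrete Mathematics} 19, 700--718 (2005).

\bibitem{GKK} Gribling, S., Klep, I., Kumar, P. Convergence rates for Lasserre's upper-bound hierarchy on $\oR^d$ with Gaussian measure. arXiv:2610.22030 (2026).

\bibitem{Las11} Lasserre, J.B. A new look at nonnegativity on closed sets and polynomial optimization. \emph{SIAM Journal on Optimization} 21, 864--885 (2011).

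\bibitem{LS26} Laurent, M., Slot, L. An overview of convergence rates for sum of squares hierarchies in polynomial optimization. In \emph{Recent Developments in Industrial and Applied Mathematics}, 149--176. Springer (2026).

\bibitem{LS} Lenz, D., Stollmann, P. A new uncertainty principle at low energies. arXiv:2609.10711 (2026).

\bibitem{EK} Mohajerin Esfahani, P., Kuhn, D. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. \emph{Mathematical Programming} 171, 115--166 (2018).

\bibitem{NS} Navon, M., Samorodnitsky, A. Linear programming bounds for codes via a covering argument. \emph{Discrete \& Computational Geometry} 41, 199--207 (2009).

\bibitem{PS} Polyanskiy, Y., Samorodnitsky, A. Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. \emph{Journal of Functional Analysis} 277, 108280 (2019).

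\bibitem{SP} Slepian, D., Pollak, H.O. Prolate spheroidal wave functions, Fourier analysis and uncertainty I. \emph{Bell System Technical Journal} 40, 43--63 (1961).

\bibitem{SL22} Slot, L., Laurent, M. Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets. \emph{Mathematical Programming} 193, 831--871 (2022).

\bibitem{SL23} Slot, L., Laurent, M. Sum-of-squares hierarchies for binary polynomial optimization. \emph{Mathematical Programming} 197, 621--660 (2023).

\bibitem{SS} Stollmann, P., Stolz, G. Lower bounds for Dirichlet Laplacians and uncertainty principles. arXiv:1808.04202 (2018).

\bibitem{Strassen} Strassen, V. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439 (1965).

\bibitem{Szego} Szeg\H{o}, G. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society (1975).

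\bibitem{Sznitman} Sznitman, A.-S. Coupling and an application to level-set percolation of the Gaussian free field. \emph{Electronic Journal of Probability} 21 (2016).

\bibitem{Zinkevich} Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. \emph{Proceedings of the 20th ICML}, 928--936 (2003).

\end{thebibliography}
\end{document}
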